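# A Linear Quadratic Stackelberg Stochastic Differential Game in Which the Less Informed Leader Observes the Controlled State

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an open-loop linear-quadratic Stackelberg stochastic differential game in which the follower is completely informed and the leader sees only a noisy observation of the state. The follower's forecast of the leader's control drives the state, so the leader's filtration depends on her own control, including its future values. Zheng and Shi left this case open. We assume convex costs and a nondegenerate private noise, that is, a state noise independent of the observation noise.

In any dimension, we reduce the circular dependence for affine controls to a nonsymmetric Riccati equation. An optimal affine control exists and is a feedback of a finite-dimensional filter. It gives the unique Stackelberg equilibrium among all admissible controls, nonlinear ones included, in three cases: the observation is sufficiently weak; it is sufficiently precise in every state direction; or the horizon or the follower's control coefficient is sufficiently small.

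For small private noise we obtain a conjugate point test. If a certain determinant stays positive, the equilibrium is affine. If it takes a negative value and the model is nondegenerate near the terminal time, nonlinear controls approach the complete information value while affine controls stay away from it. Both cases occur with a scalar state, the second with time-varying coefficients. The remaining parameter range is not settled.

## 1 Introduction

In a Stackelberg game the leader commits to a decision and the follower then optimizes against it. The leader therefore has to solve a control problem whose dynamics contain the follower's expectations. Başar and Olsder [2] give a general account.

The linear-quadratic (LQ for short) case with complete information is classical. Simaan and Cruz [19] treated deterministic systems. Yong [23] treated stochastic ones by forward-backward stochastic differential equations (FBSDEs for short) and Riccati equations. Closed-loop solution concepts, which we do not consider, were studied by Bensoussan et al. [4] and Hernández et al. [7].

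With incomplete information, Shi et al. [17] allowed the players different, exogenously given filtrations. Li et al. [10] considered noisy observations with a better informed leader. Zheng and Shi [24] considered a better informed follower, using the state decomposition of Bensoussan [3] and Wang et al. [21]. Mean-field and mean-variance models with partial observation followed in [18, 12].

In [24] the leader's observation does not contain the state. Remark 2.2 of that paper explains why: once it does, the leader's filtration can no longer be identified with an uncontrolled one, and the circular dependence between control and information is left unresolved. That case is the subject of this paper.

The same difficulty arises when a policymaker faces a better informed private sector. Svensson and Woodford [20] derived linear first-order conditions with the policymaker's information taken as given. Hauk et al. [6] studied optimal policy with endogenous signals, and Lubik et al. [15] showed that such models can be indeterminate. Related signalling effects appear in teams (Liang et al. [11]) and in Nash games (Babichenko [1]). By Witsenhausen's example [22], linear controls cannot be presumed optimal in problems of this kind. Lu and Li [14] recently determined when they are optimal in that two-stage example. We know of no earlier proof of global optimality for the leader's problem considered here.

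Our contributions, all under (A1) and (A2) below, are the following.

(1) For every admissible affine control, the leader's error in estimating the follower's adjoint process is a deterministic matrix $\pi(t)$ times her error in estimating the state. The matrix $\pi$ solves a Riccati equation which she controls (Lemma 3.4). This gives a complete solution in the affine class (Theorem 3.1).

(2) We give a sufficient condition for the best affine control to be the unique optimum among all admissible controls (Theorem 3.2). It holds for sufficiently weak observations and for observations sufficiently precise in every direction. It also holds for all observations if the horizon or the follower's control coefficient is sufficiently small (Theorem 3.3).

(3) For small private noise, we show that a conjugate point of one Riccati equation separates affine from nonlinear behaviour (Theorem 3.4). The nonlinear half needs a further nondegeneracy assumption (A3). It shows that some restriction in (2) is unavoidable.

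(4) For a scalar state we describe the best affine control by four ordinary differential equations, provided the leader can influence the follower up to the terminal time. We also show that constant coefficients exclude conjugate points.

Section 2 states the problem, and Section 3 contains the general results. Section 4 treats the scalar case. Section 5 gives an advertising example, and Section 6 lists what remains open.

## 2 Problem Formulation

Fix $T>0$. Let $W$ and $\bar W$ be independent Brownian motions in $\mathbb R^d$ and $\mathbb R^n$, with augmented filtration $\mathbb F=(\mathcal F_t)$. The augmented filtration of a process $Z$ is $\mathbb F^Z=(\mathcal F^Z_t)$. We write $\|\cdot\|$ for $L^2$ norms, $\|\cdot\|_\infty$ for supremum norms, and $h^+$ for the Moore–Penrose inverse of $h$.

The state $x\in\mathbb R^n$ and the leader's observation $Y\in\mathbb R^d$ satisfy
$$
\begin{aligned}
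dx&=(Ax+B_1v_1+B_2v_2)\,dt+c\,dW+\bar c\,d\bar W,& x(0)&=x_0,\\
dY&=fx\,dt+dW,& Y(0)&=0 .
\end{aligned}\tag{2.1}
$$
The follower chooses $v_1$ and the leader chooses $v_2$. Their costs are
$$
\begin{aligned}
J_1&=\mathbb E\Big[\int_0^T(x^\top Lx+v_1^\top Rv_1)\,dt+x(T)^\top Mx(T)\Big],\\
J_2&=\mathbb E\Big[\int_0^T(x^\top \bar Lx+v_2^\top \bar Rv_2)\,dt+x(T)^\top \bar Mx(T)\Big].
\end{aligned}\tag{2.2}
$$
We omit the deterministic inhomogeneous terms of [24]. The following assumptions hold throughout.

**(A1)** The coefficients are deterministic, measurable and bounded, and $x_0$ is deterministic. The matrix $\bar c$ has a bounded inverse.

**(A2)** The weights are symmetric, $L,\bar L,M,\bar M\ge0$, and $R,\bar R$ are uniformly positive definite.

Write $v=v_2$, $B=B_2$, $N=B_1R^{-1}B_1^\top$ and $\bar N=B\bar R^{-1}B^\top$. Let $\mathcal H$ be the space of square-integrable $\mathbb F$-adapted controls $v$. For $v\in\mathcal H$, let $\Gamma(v)$ minimize $J_1(\cdot,v)$ over square-integrable $\mathbb F$-adapted processes. Let $Y^v$ be the observation produced by $(\Gamma(v),v)$, and put $J(v)=J_2(\Gamma(v),v)$.

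**Definition 2.1.** A control $v\in\mathcal H$ is *admissible*, written $v\in\mathcal U$, if $v(t)$ is $\mathcal F_t^{Y^v}$-measurable for a.e. $t$. A *Stackelberg equilibrium* is a pair $(\Gamma(v),v)$ in which $v$ minimizes $J$ over $\mathcal U$.

**Remark 2.1.** In Remark 2.2 of [24] the state is scalar, the follower has an observation $dY_1=f_1x\,dt+dW$ with the same noise, and he also has the leader's information. If $f_1\ne f$, the difference $Y_1-Y$ reveals $x$, hence $W$, and, the controls being known, $\bar W$. This is why we give him $\mathbb F$.

**Remark 2.2.** As in [24], the solution concept is open-loop. The follower takes the process $v$ as given, and the information constraint is imposed along his response. This is natural when he represents many small agents, none of whom can move the leader's observation alone.

A random variable is *affine* if it is a constant plus Wiener integrals of deterministic functions against $W$ and $\bar W$. A square-integrable adapted process is affine if its values are. Let $\mathcal H_1$ be the set of affine controls and $\mathcal U_1=\mathcal U\cap\mathcal H_1$. Define
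$$
V^\circ=\inf_{\mathcal H}J\ \le\ V=\inf_{\mathcal U}J\ \le\ V^{\rm aff}=\inf_{\mathcal U_1}J,\qquad \mathcal E=V^{\rm aff}-V^\circ .
$$

Unless stated otherwise, $C$ denotes constants depending only on the dimensions and on upper bounds for $T$ and for $A,B_1,B_2,L,\bar L,M,\bar M,R^{\pm1},\bar R^{\pm1}$. They do not depend on $x_0,f,c,\bar c$.

## 3 Main Result

### 3.1 Optimization for The Follower

Let $\Pi$ and $\Phi$ solve
$$
\dot\Pi+\Pi A+A^\top\Pi-\Pi N\Pi+L=0,\quad \Pi(T)=M,\qquad \dot\Phi=(A-N\Pi)\Phi,\quad\Phi(0)=I,
$$
and put $\varphi=\Phi^\top\Pi B$. The next lemma is standard; see [23].

**Lemma 3.1.** *For $v\in\mathcal H$ we have $\Gamma(v)=-R^{-1}B_1^\top p$, where $(x,p,q,\bar q)$ is the unique solution of*
$$
\begin{aligned}
dx&=(Ax-Np+Bv)\,dt+c\,dW+\bar c\,d\bar W,& x(0)&=x_0,\\
dp&=-(A^\top p+Lx)\,dt+q\,dW+\bar q\,d\bar W,& p(T)&=Mx(T).
\end{aligned}\tag{3.1}
$$
*It is determined by*
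$$
p=\Pi x+\Phi^{-\top}\Big(\mu(t)-\int_0^t\varphi v\,ds\Big),\qquad \mu(t)=\mathbb E\Big[\int_0^T\varphi v\,ds\,\Big|\,\mathcal F_t\Big].\tag{3.2}
$$

*Proof.* The cost $J_1(\cdot,v)$ is uniformly convex, and (3.1) is its first-order condition. By Itô's formula, the backward equation says that $\Phi^\top(p-\Pi x)+\int_0^t\varphi v\,ds$ is a martingale with terminal value $\int_0^T\varphi v\,ds$. ∎

Thus $v\mapsto(x,p,q,\bar q)$ is affine and $C$-Lipschitz, with the norm $\sup_t\|\cdot(t)\|$ on $x$ and $p$. Consequently $J$ has a unique minimizer $v^\circ$ on $\mathcal H$, and
$$
J(v)=V^\circ+\|v-v^\circ\|_J^2,\qquad C^{-1}\|w\|\le\|w\|_J\le C\|w\|,\tag{3.3}
$$
where $\|\cdot\|_J^2$ is the quadratic part of $J$.

If $v$ is affine, then so are $x,p,Y$, and $q,\bar q$ are deterministic. The orthogonal projection $\mathsf P$ onto affine variables commutes with $\mathbb E[\,\cdot\,|\mathcal F_t]$ and with deterministic linear operations. Hence it is also orthogonal for $\|\cdot\|_J$.

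In particular, if $v(t)=m(t)+\int_0^tK(t,s)\,dY^v(s)$ with deterministic square-integrable $m,K$, then $\mathsf Pv$ obeys the same feedback law and costs no more. So no affine feedback of the observation history does better than $V^{\rm aff}$.

### 3.2 Optimization for The Leader

#### 3.2.1 The Complete Information Problem

Put $\mathcal A=\operatorname{diag}(A,A)$, and consider the classical Riccati equation of the leader [19, 23]:
$$
\dot{\mathcal Q}+\mathcal Q\mathcal A+\mathcal A^\top\mathcal Q-\mathcal Q\begin{pmatrix}\bar N&N\\N&0\end{pmatrix}\mathcal Q+\begin{pmatrix}\bar L&L\\L&0\end{pmatrix}=0,\qquad \mathcal Q(T)=\begin{pmatrix}\bar M&M\\M&0\end{pmatrix}.\tag{3.4}
$$
We write $\mathcal Q=\begin{pmatrix}\alpha&g^\top\\g&-h\end{pmatrix}$. We also need the deterministic system
$$
\dot z=Az-Nr+Bv,\qquad \dot r=-A^\top r-Lz,\qquad r(T)=Mz(T)\tag{3.5}
$$
on $[s,T]$, with cost $j_s=\int_s^T(z^\top\bar Lz+v^\top\bar Rv)\,dt+z(T)^\top\bar Mz(T)$.

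**Lemma 3.2.** *Equation (3.4) has a unique solution on $[0,T]$, and $\alpha,h\ge0$.*

*(i) Some control $v$ gives a solution of (3.5) with $(z,r)(s)=(a,b)$ if and only if $b=g(s)a-h(s)\psi$ for some $\psi$. The least cost is then $a^\top\alpha(s)a+\psi^\top h(s)\psi$. The minimizer is unique and satisfies*
$$
v=-\bar R^{-1}B^\top\big[\alpha z+g^\top h^+(gz-r)\big]\quad\text{a.e.}\tag{3.6}
$$

*(ii) Let $k^\circ(\cdot,s)a$ be the minimizer for $(a,g(s)a)$. Then $k^\circ$ is bounded and Lipschitz in $s$, and*
$$
v^\circ(t)=m^\circ(t)+\int_0^tk^\circ(t,s)\,(c\,dW+\bar c\,d\bar W),\qquad m^\circ=k^\circ(\cdot,0)x_0 .
$$
*The corresponding $q$ in (3.1) is $gc$.*

*Proof.* The Hamiltonian system of (3.4) consists of (3.5) with $v=-\bar R^{-1}B^\top\lambda$, together with
$$
\dot y=Ay-N\lambda,\qquad\dot\lambda=-A^\top\lambda-\bar Lz-Ly,\qquad\lambda(T)=\bar Mz(T)+My(T).
$$
Differentiation gives $(z^\top\lambda-y^\top r)(s)=j_s$.

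If $z(s)=y(s)=0$, then $j_s=0$ and $v=0$. Hence $r=\Pi z$ and $z=0$, and then $\lambda=\Pi y$ and $y=0$. So $(z,y)(T)\mapsto(z,y)(s)$ is invertible for every $s$, and $(\lambda,r)=\mathcal Q(z,y)$ defines a global solution of (3.4). The identity above becomes $j_s=z^\top\alpha z+y^\top hy$ at time $s$, so $\alpha,h\ge0$.

Let primes denote the Hamiltonian solution with $(z',y')(s)=(a,\psi)$. For any solution of (3.5) starting from $(a,b)$, differentiating $\lambda'^\top(z-z')-y'^\top(r-r')$ gives
$$
j_s(z,v)=a^\top\alpha a+2\psi^\top(ga-b)-\psi^\top h\psi+j_s(z-z',v-v').\tag{3.7}
$$
This holds for every $\psi$, so $ga-b$ is orthogonal to $\ker h(s)$. If $h\psi=ga-b$, the primed solution starts from $(a,b)$ and is the unique minimizer.

For a.e. $t$ and every $y\in\ker h(t)$, nonnegativity of $h$ and (3.4) give $0=y^\top\dot hy=-y^\top g\bar Ng^\top y$. Hence $B^\top g^\top=B^\top g^\top h^+h$, which gives (3.6).

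For (ii), add the noise to the equation of $z'$ and start from $(x_0,0)$. The same integration by parts shows that the derivative of $J$ vanishes at the resulting control. Since $y'$ has no martingale part, $q=gc$. The regularity of $k^\circ$ follows from that of transition matrices. ∎

#### 3.2.2 The Circular Dependence and Filtering Equations

Call $Z$ an *affine observation* if $Z=W+\int_0^\cdot b\,ds$ with $b$ an affine process. The following is a form of a classical Volterra argument; compare Hitsuda [8].

**Lemma 3.3.** *Let $Z$ be an affine observation.*

*(i) Every affine $\mathcal F^Z_t$-measurable variable is a constant plus $\int_0^ta\,dZ$, with deterministic $a\in L^2(0,t)$.*

*(ii) Such a variable is determined up to a constant by its $dW$-integrand, which can be any element of $L^2(0,t)$.*

*(iii) If $Z'$ is an affine observation and $\mathbb F^{Z'}\subseteq\mathbb F^Z$, then $\mathbb F^{Z'}=\mathbb F^Z$.*

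*Proof.* The $dW$-integrand of $\int_0^ta\,dZ$ is $(I+\mathcal V)a$, where $\mathcal V$ is a Volterra operator with square-integrable kernel. Thus $I+\mathcal V$ is invertible, and the variables listed in (i) form a closed space. Gaussian conditional expectations are affine, so (i) and (ii) follow.

For (iii), choose an affine $\mathcal F_t^{Z'}$-measurable variable with the same $dW$-integrand as $Z(t)$. By (ii) for $Z$, it differs from $Z(t)$ by a constant. ∎

For deterministic $q\in L^2(0,T;\mathbb R^{n\times d})$, introduce the nonsymmetric Riccati equation
$$
\dot\pi+\pi A+A^\top\pi-\pi N\pi+L+(q-\pi c)f=0,\qquad\pi(T)=M,\tag{3.8}
$$
and the linear system
$$
\dot U_1=-U_1(A-cf)+U_2(L+qf),\quad \dot U_2=U_1N+U_2A^\top,\quad (U_1,U_2)(T)=(-M,I).\tag{3.9}
$$
As long as $U_2$ is invertible, $\pi=-U_2^{-1}U_1$ and $\dot U_2=U_2(A^\top-\pi N)$. Hence (3.8) is solvable on $[0,T]$ exactly when $\det U_2>0$ on $[0,T]$.

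**Lemma 3.4.** *If $v\in\mathcal U_1$, then (3.8), with the $q$ of (3.1), is solvable on $[0,T]$, and $\bar q=\pi\bar c$.*

*Proof.* Substitute $dW=dY-fx\,dt$ in (3.1). Apply Itô's formula to $U_1x+U_2p$, which vanishes at $T$:
$$
0=\text{const}+\int_0^TU_1Bv\,dt+\int_0^T(U_1c+U_2q)\,dY+\int_0^T(U_1\bar c+U_2\bar q)\,d\bar W .
$$
The last integral is therefore $\mathcal F_T^Y$-measurable. Its $dW$-integrand is zero, so Lemma 3.3(ii) gives $U_1\bar c+U_2\bar q=0$ a.e.

On the maximal interval ending at $T$ on which $U_2$ is invertible, we get $\pi=\bar q\bar c^{-1}\in L^2$. The equation $\dot U_2=U_2(A^\top-\pi N)$ thus has an integrable coefficient there, so $U_2$ cannot become singular. ∎

The next identity takes the place of the usual state decomposition. Let $\pi$ solve (3.8) on $[0,T]$ for some $q^*$, and let $H$ be a bounded deterministic gain. Put
$$
G=A-cf-N\pi,\qquad\kappa_1=c+H,\qquad\kappa_2=q^*+\pi H .
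$$
Given a square-integrable martingale $\mathsf n$ and a deterministic $\zeta(0)$, define $(\zeta,\varepsilon,Z)$ by
$$
\begin{aligned}
d\zeta&=-(A^\top-\pi N)\zeta\,dt+d\mathsf n,\\
d\varepsilon&=(G\varepsilon-N\zeta)\,dt+\bar c\,d\bar W-H\,dZ,\qquad dZ=f\varepsilon\,dt+dW,
\end{aligned}\tag{3.10}
$$
with $\varepsilon(0)=0$ and $Z(0)=0$.

**Lemma 3.5.** *Let $v\in\mathcal H$, $x=z+\varepsilon$ and $p=r+\pi\varepsilon+\zeta$. Then $(x,p)$ satisfies the differential equations in (3.1), with martingale term $q^*dW+\pi\bar c\,d\bar W+d\mathsf n$ in $dp$, if and only if*
$$
dz=(Az-Nr+Bv)\,dt+\kappa_1dZ,\qquad dr=-(A^\top r+Lz)\,dt+\kappa_2\,dZ .\tag{3.11}
$$
*In that case $dY=fz\,dt+dZ$ and $(p-Mx)(T)=(r-Mz+\zeta)(T)$. Moreover,*
$$
\Phi(T)^\top(r-Mz)(T)=(r-\Pi z)(0)-\int_0^T\varphi v\,dt+\int_0^T\Phi^\top(\kappa_2-\Pi\kappa_1)\,dZ .\tag{3.12}
$$

*Proof.* Equation (3.8) reads $\dot\pi+\pi G+q^*f=-(A^\top\pi+L)$. Hence (3.10) gives
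$$
\begin{aligned}
d\varepsilon&=[A\varepsilon-N(\pi\varepsilon+\zeta)]\,dt+c\,dW+\bar c\,d\bar W-\kappa_1dZ,\\
d(\pi\varepsilon+\zeta)&=-[A^\top(\pi\varepsilon+\zeta)+L\varepsilon]\,dt+q^*dW+\pi\bar c\,d\bar W+d\mathsf n-\kappa_2\,dZ .
\end{aligned}
$$
Subtracting these from (3.1) proves the equivalence. The next two identities follow from the definitions. Itô's formula for $\Phi^\top(r-\Pi z)$ gives (3.12). ∎

Unless stated otherwise we take $H=Pf^\top$, where
$$
\dot P=GP+PG^\top+\bar c\bar c^\top-Pf^\top fP,\qquad P(0)=0.\tag{3.13}
$$
For $\zeta=0$ we then write $(e,\nu)$ for $(\varepsilon,Z)$. These are the error and innovation of a Kalman–Bucy filter [13]. Thus $\nu$ is a Brownian motion, and $e(t)\sim\mathcal N(0,P(t))$ is independent of $\mathcal F_t^\nu$.

#### 3.2.3 State Estimate Feedback Representation

Call a deterministic $q\in L^2$ *feasible* if three conditions hold: (3.8) is solvable on $[0,T]$; $g\kappa_1-\kappa_2=h\psi$ a.e. for some measurable $\psi$; and
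$$
\mathcal J(q)=x_0^\top\alpha(0)x_0+\int_0^T\operatorname{tr}\big(\bar LP+\kappa_1^\top\alpha\kappa_1+\psi^\top h\psi\big)\,dt+\operatorname{tr}\big(\bar MP(T)\big)\tag{3.14}
$$
is finite. Here $\kappa_1=c+Pf^\top$ and $\kappa_2=q+\pi Pf^\top$. A check accent denotes conditional expectation given $\mathcal F^Y_t$.

**Theorem 3.1.** *Let (A1) and (A2) hold. Then $V^{\rm aff}=\min\mathcal J(q)$ over feasible $q$, and both minima are attained. For an optimal affine control $v^*$, the pair $(z,r)=(\check x,\check p)$ solves (3.11) with $dZ=dY-f\check x\,dt$, starting from $(x_0,g(0)x_0)$, and*
$$
v^*=-\bar R^{-1}B^\top\big[\alpha\check x+g^\top h^+(g\check x-\check p)\big],\qquad
\Gamma(v^*)=-R^{-1}B_1^\top\big[\check p+\pi(x-\check x)\big].\tag{3.15}
$$

*Proof.* *Lower bound.* Let $v\in\mathcal U_1$. By Lemma 3.4, Lemma 3.5 applies with $\zeta=0$. Since $d\nu=dY-fz\,dt$, (3.11) is a linear equation driven by $Y$ and $v$. So $z,r,\nu$ are $\mathbb F^Y$-adapted, and Lemma 3.3(iii) gives $\mathbb F^Y=\mathbb F^\nu$. Therefore $(z,r)=(\check x,\check p)$ and
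$$
v(t)=m(t)+\int_0^tk(t,s)\,d\nu(s)
$$
with deterministic square-integrable $m,k$.

Expand $(z,r)$ in the same way, and recall that $r(T)=Mz(T)$. The means solve (3.5) on $[0,T]$. For a.e. $s$, each column of the kernels solves (3.5) on $[s,T]$, starting from the corresponding column of $(\kappa_1,\kappa_2)(s)$.

By the Itô isometry, $J(v)$ is the sum of three parts: the terms $\int_0^T\operatorname{tr}(\bar LP)\,dt+\operatorname{tr}(\bar MP(T))$ due to $e$, the cost $j_0$ of the means, and the integral over $s$ of the costs $j_s$ of the columns. Apply Lemma 3.2(i) to the columns and (3.7) with $\psi=0$ to the means. It follows that $q$ is feasible and $J(v)\ge\mathcal J(q)$. Equality holds exactly when $m=m^\circ$ and a.e. column of $k$ is the minimizer. In that case (3.6) gives (3.15).

*Attainment of $\mathcal J(q)$.* Given a feasible $q$, construct $(e,\nu)$. Define $(z,r,v)$ from $m^\circ$ and the minimizing kernels, which are square-integrable because $\mathcal J(q)<\infty$. By Lemma 3.5, $(z+e,r+\pi e)$ solves (3.1). Its observation $Y=\nu+\int fz\,dt$ is $\mathbb F^\nu$-adapted, so $\mathbb F^Y=\mathbb F^\nu$. Hence $v\in\mathcal U_1$ and $J(v)=\mathcal J(q)$.

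*Existence.* Feasible points exist because $0\in\mathcal U_1$. Along a minimizing sequence the controls are bounded in $\mathcal H$. So $q_j$ and $\pi_j=\bar q_j\bar c^{-1}$ are bounded in $L^2$. By (3.8), $\pi_j$ is bounded in $W^{1,1}$, hence uniformly, and hence in $H^1$.

Pass to a subsequence along which $\pi_j,P_j$ converge uniformly and $q_j,h^{1/2}\psi_j$ converge weakly in $L^2$. The constraints pass to the limit, and (3.14) is lower semicontinuous. ∎

#### 3.2.4 Optimality among All Admissible Controls

We use the following inequality of Föllmer [5]; see also [9, Proposition 1]. If $\mathbf W$ is a Brownian motion and $a$ is adapted and square-integrable, then the law of $\mathbf W'=\mathbf W+\int_0^\cdot a\,ds$ has relative entropy at most $\frac12\|a\|^2$ with respect to Wiener measure.

**Lemma 3.6.** *Let $E$ be a subspace of deterministic $L^2$ integrands, let $\phi\perp E$, and let $\mathcal G$ be generated by the variables $\int b\,d\mathbf W'$, $b\in E$. Then*
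$$
\Big\|\mathbb E\Big[\int\phi\,d\mathbf W\,\Big|\,\mathcal G\Big]\Big\|\le2\|\phi\|\,\|a\| .
$$

*Proof.* Let $F$ be a bounded Borel function of finitely many generators of $\mathcal G$. If $\mathbf W'$ were a Brownian motion, $\exp(F\int\phi\,d\mathbf W'-\frac12F^2\|\phi\|^2)$ would have mean one, by independence. The Donsker–Varadhan inequality therefore gives
$$
\mathbb E\Big[F\int\phi\,d\mathbf W'\Big]-\tfrac12\|\phi\|^2\,\mathbb EF^2\le\tfrac12\|a\|^2 .
$$
Optimizing over $F$ yields $\|\mathbb E[\int\phi\,d\mathbf W'|\mathcal G]\|\le\|\phi\|\|a\|$. Finally, $\|\int\phi\, a\,ds\|\le\|\phi\|\|a\|$. ∎

Fix an optimal affine control $v^*=m+\int_0^\cdot k\,d\nu$, with data $p^*,q^*,\pi,G$. Put
$$
\varsigma=\|c\|+\|\bar c\|,\qquad
\vartheta=\|N\|_\infty\,e^{\int_0^T|\pi N|dt}\,\min\Big\{\|\bar c^{-1}\|_\infty,\ \|f\|_\infty\,e^{\int_0^T|G|dt}\Big\}.
$$
The cost $J$ splits into a cost of means and a cost of fluctuations. Deterministic controls are admissible and have fluctuation cost at most $C\varsigma^2$. Comparing $v^*$ with $\mathbb Ev^*$ and with $\mathbb Ev^\circ$, and using (3.2), we get
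$$
\|k\|+\|\pi\bar c\|+\sqrt{\mathcal E}\le C\varsigma .\tag{3.16}
$$

**Theorem 3.2.** *Let (A1) and (A2) hold. There is a constant $C_*$, with the same dependence as $C$, such that if*
$$
C_*\,\vartheta\,(1+\varsigma\vartheta)^2\sqrt{\mathcal E}\le1,\tag{3.17}
$$
*then $J(v)\ge J(v^*)+\frac12\|v-v^*\|_J^2$ for all $v\in\mathcal U$. In particular, (3.15) is the unique Stackelberg equilibrium.*

*Proof.* *Step 1: hidden deviations are shifts of the noise.* Let $\mathbf W=(W,\bar W)$. If $\mathbf W$ is replaced by $\mathbf W+\int a\,ds$ in the equations of $(e,\nu)$, then $\nu$ becomes $\nu+\int\mathcal Da\,ds$, for a deterministic causal operator $\mathcal D$. We have $\int b\,d\nu=\int\mathcal D^*b\,d\mathbf W$ for deterministic $b$. Since $\nu$ is a Brownian motion, $\|\mathcal D\|\le1$.

For any $\zeta$, the process $Z$ of (3.10) is produced by either of the shifts
$$
a=(0,-\bar c^{-1}N\zeta),\qquad a=(f\varepsilon^\flat,0)\ \text{ with }\ \dot\varepsilon^\flat=G\varepsilon^\flat-N\zeta,\ \ \varepsilon^\flat(0)=0 .
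$$
For the second shift, this is seen by subtracting $\varepsilon^\flat$ from $\varepsilon$. Let $a[\zeta]$ be the shift corresponding to the minimum in $\vartheta$. Then
$$
Z=\nu+\int_0^\cdot\mathcal Da[\zeta]\,ds,\qquad\|a[\zeta]\|\le C\vartheta\,e^{-\int_0^T|\pi N|dt}\,\|\zeta\| .\tag{3.18}
$$

*Step 2: a change of control variable.* For $v\in\mathcal H$ with solution $(x,p,q,\bar q)$, apply Lemma 3.5 with
$$
\zeta(0)=p(0)-p^*(0),\qquad d\mathsf n=(q-q^*)\,dW+(\bar q-\pi\bar c)\,d\bar W .
$$
Then $(z,r)(0)=(x_0,p^*(0))$. Define
$$
u=v-m-\int_0^\cdot k\,dZ=v-v^*-\int_0^\cdot k\,\mathcal Da[\zeta]\,ds .\tag{3.19}
$$
The transition matrix $\Psi$ of $-(A^\top-\pi N)$ is bounded by $Ce^{\int_0^T|\pi N|dt}$. Hence (3.16) and (3.18) give
$$
\|a[\zeta]\|\le C\vartheta\|v-v^*\|,\qquad\|u\|\le C(1+\varsigma\vartheta)\|v-v^*\| .\tag{3.20}
$$

For $v=v^*$ the left side of (3.12) vanishes. Therefore
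$$
(r-\Pi z)(0)=\int_0^T\varphi m\,dt,\qquad \Phi^\top(\kappa_2-\Pi\kappa_1)(s)=\int_s^T\varphi(t)k(t,s)\,dt .
$$
For general $v$, the right side of (3.12) thus equals $-\int_0^T\varphi u\,dt$. So the terminal condition $p(T)=Mx(T)$ is equivalent to
$$
\zeta(t)=\Psi(t,T)\,\Phi(T)^{-\top}\,\mathbb E\Big[\int_0^T\varphi u\,ds\,\Big|\,\mathcal F_t\Big].\tag{3.21}
$$

Conversely, given $u\in\mathcal H$, define $\zeta$ by (3.21), $(\varepsilon,Z)$ by (3.10), $v$ by (3.19), and $(z,r)$ by (3.11). Lemma 3.5 then produces the solution of (3.1) for this $v$. Hence $v-v^*=\mathcal Su$ for a linear bijection $\mathcal S$ of $\mathcal H$. By (3.18), (3.19) and (3.21), $\mathcal S$ commutes with $\mathsf P$ and $\|\mathcal S\|\le C(1+\varsigma\vartheta)$.

*Step 3: the first-order condition.* Define $\rho\in\mathcal H$ by $\langle\rho,u\rangle=\langle v^*-v^\circ,\mathcal Su\rangle_J$. Then $\rho$ is affine, and by (3.3),
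$$
J(v)-J(v^*)=\|v-v^*\|_J^2+2\langle\rho,u\rangle,\qquad\|\rho\|\le C(1+\varsigma\vartheta)\sqrt{\mathcal E}.\tag{3.22}
$$

Take deterministic square-integrable $m_1,k_1$, and consider the equation $u=\delta(m_1+\int_0^\cdot k_1dZ)$, where $Z$ depends on $u$ as in Step 2. For small $|\delta|$, contraction gives a solution in $\mathcal H_1$, with
$$
u=\delta\Big(m_1+\int_0^\cdot k_1\,d\nu\Big)+O(\delta^2).
$$
The resulting $v,z,Y$ are $\mathbb F^Z$-adapted. By Lemma 3.3(iii), $v\in\mathcal U_1$. Optimality of $v^*$ in $\mathcal U_1$ gives $\langle\rho,m_1+\int_0^\cdot k_1d\nu\rangle=0$. Thus, for a.e. $t$, each component of $\rho(t)$ is a centered Wiener integral orthogonal to $\nu|_{[0,t]}$.

*Step 4: what the leader can learn about $\rho$.* Let $v\in\mathcal U$. By (3.11) and $dZ=dY-fz\,dt$, the processes $z,Z,u$ are $\mathbb F^Y$-adapted. The filtration $\mathbb F^Z$ might be strictly smaller than $\mathbb F^Y$, so we approximate.

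Choose $\mathbb F^Y$-predictable step processes $v^j\to v$ in $\mathcal H$. Let $(z^j,r^j)$ solve (3.11), with the same initial value, control $v^j$ and driver $dZ^j=dY-fz^jdt$. Induction over the steps of $v^j$ gives $\mathbb F^{Z^j}=\mathbb F^Y$. Also $Z^j-Z=\int f(z-z^j)\,dt$ and $\|z-z^j\|\to0$.

On shifts of $W$ alone, $\mathcal D$ is the identity plus a Volterra operator, so it has a bounded causal inverse. Hence $Z^j=\nu+\int\mathcal Da^j\,ds$ with adapted $a^j\to a[\zeta]$ in $L^2$. Apply Lemma 3.6 componentwise with $E=\mathcal D^*L^2(0,t)$, and let $j\to\infty$:
$$
\big\|\mathbb E[\rho(t)\,|\,\mathcal F^Y_t]\big\|\le2\|\rho(t)\|\,\|a[\zeta]\|\quad\text{for a.e. }t.
$$
Since $u$ is $\mathbb F^Y$-adapted, (3.20) and (3.22) give
$$
|\langle\rho,u\rangle|\le2\|\rho\|\,\|u\|\,\|a[\zeta]\|\le C\vartheta(1+\varsigma\vartheta)^2\sqrt{\mathcal E}\,\|v-v^*\|_J^2 .
$$
Substitution in (3.22) proves the theorem. ∎

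**Theorem 3.3.** *Let (A1) and (A2) hold. The game has a unique Stackelberg equilibrium, given by Theorem 3.1, in each of the following cases.*

*(i) The norm $\|f\|_\infty$ is sufficiently small, the other data being fixed.*

*(ii) We have $f^\top f\ge\lambda^2I$ with $\lambda$ sufficiently large, the other data being fixed. In this case $V-V^\circ=O(1/\lambda)$.*

*(iii) The coefficient $f$ is arbitrary and $\|B_1\|_\infty^2\sqrt T\le\epsilon_0$. Here $\epsilon_0>0$ depends only on the bounds entering $C$ and on bounds for $c,\bar c,\bar c^{-1}$.*

*Proof.* By (3.16), $\|\pi\|$, $\mathcal E$ and $\vartheta$ are bounded uniformly in $f$. In case (i), $\vartheta\to0$. In case (iii), $\vartheta\varsigma$ and $\vartheta\sqrt{\mathcal E}$ are $O(\|B_1\|_\infty^2\sqrt T)$. So (3.17) holds in both cases. For (ii) it suffices to prove $\mathcal E=O(1/\lambda)$.

Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Write $\mathcal I[k](s)=\Phi(s)^{-\top}\int_s^T\varphi(t)k(t,s)\,dt$, and set
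$$
k_0(t,s)=k^\circ(t,s)\chi(\lambda(t-s)),\qquad\hat\pi=\Pi+\mathcal I[k_0],\qquad k_1=\partial_sk_0+k_0\,(A-N\hat\pi)(s).
$$
Then $\|k_0-k^\circ\|^2=O(1/\lambda)$ and $\|k_1\|^2=O(\lambda)$. Moreover $f^+f=I$ and $|f^+|\le1/\lambda$. Hence
$$
v(t)=m^\circ(t)+\int_0^tk_0\,(c\,dW+\bar c\,d\bar W)-\int_0^tk_1f^+\,dW
$$
satisfies $\|v-v^\circ\|^2=O(1/\lambda)$. It remains to show that $v$ is admissible.

By (3.2), $\bar q=\hat\pi\bar c$ and $q=\hat\pi c-\mathcal I[k_1]f^+$. Differentiation gives
$$
\dot{\hat\pi}+\hat\pi A+A^\top\hat\pi-\hat\pi N\hat\pi+L=\mathcal I[k_1],
$$
so $\hat\pi$ solves (3.8). Therefore $\eta=p-\hat\pi x$ satisfies
$$
d\eta=-[(A^\top-\hat\pi N)\eta+\hat\pi Bv]\,dt+(q-\hat\pi c)\,dY .
$$
In the definition of $v$, substitute $c\,dW+\bar c\,d\bar W=dx-[(A-N\hat\pi)x-N\eta+Bv]\,ds$ and integrate by parts. This gives
$$
v(t)=m^\circ(t)-k_0(t,0)x_0-\int_0^tk_1f^+\,dY+\int_0^tk_0\,(N\eta-Bv)\,ds .
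$$
Both kernels vanish for $s>t-1/\lambda$. Induction over intervals of length $1/\lambda$ shows that $v$ is $\mathbb F^Y$-adapted. ∎

#### 3.2.5 Small Private Noise

Let $\bar c=\sigma\bar c_0$ with $\sigma\downarrow0$, all other data being fixed. Define
$$
\Delta(t)=\det U_2(t),\qquad\text{where }(U_1,U_2)\text{ solves (3.9) with }q=gc .
$$
This function does not depend on $\sigma$. We call its zeros *conjugate points*. The second part of the next theorem needs one more assumption.

**(A3)** On some interval $[t_0,T]$ with $t_0<T$, the matrices $N$ and $f^\top f$ are uniformly positive definite. Moreover $\int_t^T\varphi\varphi^\top ds>0$ for all $t<T$.

**Theorem 3.4.** *Let (A1) and (A2) hold.*

*(i) If $\min_{[0,T]}\Delta>0$, then for all small $\sigma>0$ the Stackelberg equilibrium exists, is unique and is affine. Moreover $V-V^\circ=O(\sigma^2)$.*

*(ii) If $\min_{[0,T]}\Delta<0$ and (A3) holds, then*
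$$
\lim_{\sigma\downarrow0}(V-V^\circ)=0,\qquad\liminf_{\sigma\downarrow0}(V^{\rm aff}-V^\circ)>0 .
$$
*In particular, no affine control is optimal for small $\sigma$.*

*Proof.* In this proof constants may depend on all the fixed data. We begin with an observation used in both parts. If $\mathcal E\to0$ along a sequence, then $q^*\to gc$ in $L^2$, by (3.3) and Lemma 3.2(ii). The corresponding solutions of (3.9) then converge uniformly.

(i) Apply Lemma 3.5 with $gc$ in place of $q^*$, $H=0$ and $\zeta=0$. Then $\|\varepsilon\|=O(\sigma)$ and $(\kappa_1,\kappa_2)=(c,gc)$. Take
$$
v=m^\circ+\int_0^\cdot k^\circ c\,dZ,\qquad(z,r)(0)=(x_0,g(0)x_0).
$$
Lemma 3.2 gives $r(T)=Mz(T)$, so we obtain the solution of (3.1). Its observation is $\mathbb F^Z$-adapted, and Lemma 3.3(iii) gives $v\in\mathcal U_1$.

Since $\|v-v^\circ\|=O(\sigma)$, we get $\mathcal E=O(\sigma^2)$. By the observation above and $\min\Delta>0$, the matrix $\pi$ of an optimal affine control stays bounded. So $\vartheta$ stays bounded, and (3.17) holds for small $\sigma$.

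(ii) Every control in $\mathcal U_1$ has $\det U_2>0$, by Lemma 3.4. If $\mathcal E\to0$ along a sequence, we would get $\Delta\ge0$. This proves the second assertion. For the first we construct nonlinear controls.

*Step 1: a criterion for admissibility.* For a square-integrable martingale $\mu$, let
$$
dx^\mu=[(A-N\Pi)x^\mu-N\Phi^{-\top}\mu]\,dt+c\,dW+\bar c\,d\bar W,\qquad dY^\mu=fx^\mu dt+dW,
$$
with $x^\mu(0)=x_0$ and $Y^\mu(0)=0$. Suppose that $v\in\mathcal H$ satisfies $\int_0^T\varphi v\,dt=\mu(T)$. Suppose also that, for some finite partition, $v$ on $(t_i,t_{i+1}]$ is $\mathcal F^{Y^\mu}_{t_i}$-measurable.

By (3.2), $Y^v-Y^\mu$ is then a deterministic causal function of $v$. Induction on $i$ gives $\mathbb F^{Y^v}=\mathbb F^{Y^\mu}$, so $v\in\mathcal U$.

*Step 2: the main period.* Let $v_0^\circ=m^\circ+\int_0^\cdot k^\circ c\,dW$. Approximate it by a predictable step process $\hat v$, affine in $W$ and vanishing after some $\tau\in(t_0,T)$. From now on constants may also depend on $\hat v$ and $\tau$.

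On $[0,\tau]$ put $\mu(t)=\mathbb E[\int_0^\tau\varphi\hat v\,ds|\mathcal F_t]$. For $\sigma=0$, Lemma 3.3 gives $\mathbb F^{Y^\mu}=\mathbb F^W$. So each value of $\hat v$ has the form $m_i+\int_0^{t_i}a_i\,dY^\mu$. For $\sigma>0$, define $v$ on $[0,\tau]$ by the same formulas. Then $v-\hat v=O(\sigma)$ in $L^2$ on this interval.

The leader knows $\hat\mu_0=\int_0^\tau\varphi v\,ds$. The discrepancy $D_0=\mu(\tau)-\hat\mu_0$ has norm $O(\sigma)$.

*Step 3: removing the discrepancy exactly.* Put $\tau'=(\tau+T)/2$, $s_j=\tau'-2^{-j}(\tau'-\tau)$ and $K_j=4^jK$, where $K\ge1$. Suppose that $\mu$ is defined up to $s_j$ and that the leader knows $\hat\mu_j$. Let $D_j=\mu(s_j)-\hat\mu_j$.

Round each coordinate of $D_j$ to one of its two neighbours in $K_j\mathbb Z$, at random and without bias. Use the increment of $\bar W$ over the first half of $[s_j,s_{j+1}]$ for the randomization, and call the result $D_j'$. On $[s_j,s_{j+1}]$ set $\mu(t)=\hat\mu_j+\mathbb E[D_j'|\mathcal F_t]$. Then
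$$
\mathbb E|\mu(s_{j+1})-\mu(s_j)|^2\le CK_j\,\mathbb E|D_j| .\tag{3.23}
$$

On the second half $[a,b]$ of this interval, $\mu$ is constant in time. There $dY^\mu$ equals $f\Phi(\xi-\Theta\mu)\,dt$ plus centered Gaussian noise, where
$$
\xi=\Phi(a)^{-1}x^\mu(a),\qquad\Theta(t)=\int_a^t\Phi^{-1}N\Phi^{-\top}ds .
$$
By (A3), for fixed vectors $\xi,\mu$ the function $\mu^\top(\xi-\Theta\mu)$ has derivative at most $-|\mu|^2/C$. Hence
$$
|\mu|\le C(b-a)^{-3/2}\,\|f\Phi(\xi-\Theta\mu)\|_{L^2(a,b)} .
$$
By the Riesz theorem there is a deterministic weight $w_j$, with $\|w_j\|\le C2^{3j/2}$, such that $\int_a^bw_jf\Phi(\xi-\Theta\mu)\,dt=\mu$ for all $\xi,\mu$. Thus $\int_a^bw_j\,dY^\mu=\mu+\mathsf N_j$, where $\mathsf N_j$ is centered Gaussian with variance at most $C8^j$, uniformly in $\sigma\le1$.

Let $[\,\cdot\,]_j$ denote rounding to the nearest point of $K_j\mathbb Z^n$. The leader sets
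$$
\hat\mu_{j+1}=\hat\mu_j+\Big[\int_a^bw_j\,dY^\mu-\hat\mu_j\Big]_j .
$$
Since $D_j'$ lies on the lattice, $D_{j+1}=-[\mathsf N_j]_j$ a.s. The Gaussian tail bound gives
$$
\mathbb E|D_{j+1}|\le C\,2^{3j/2}\exp(-2^jK^2/C).
$$
Summing (3.23), we see that $\mu$ extends to $\tau'$ as a square-integrable martingale, with
$$
\mathbb E|\mu(\tau')-\mu(\tau)|^2\le C\big(K\sigma+e^{-K^2/C}\big).
$$
Also $D_j\to0$ in $L^1$. Therefore $\mu(\tau')=\lim_j\hat\mu_j$ is $\mathcal F^{Y^\mu}_{\tau'}$-measurable.

*Step 4: conclusion.* Keep $\mu$ constant after $\tau'$. Set $v=0$ on $(\tau,\tau']$, and
$$
v(t)=\varphi(t)^\top\Big(\int_{\tau'}^T\varphi\varphi^\top ds\Big)^{-1}\big(\mu(\tau')-\hat\mu_0\big),\qquad t\in(\tau',T].
$$
Then $\int_0^T\varphi v\,dt=\mu(T)$, so $v\in\mathcal U$ by Step 1. With $K=\sigma^{-1/2}$ we have $\|v-\hat v\|\to0$. Since $v^\circ\to v_0^\circ$,
$$
\limsup_{\sigma\downarrow0}(V-V^\circ)\le\|\hat v-v_0^\circ\|_J^2,
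$$
and the right side can be made arbitrarily small. ∎

**Remark 3.1.** Step 3 adapts a known idea from feedback communication, where rare errors are corrected with growing amplitudes to achieve zero error with finite expected energy; see [16]. Here the transmitter is the follower's forecast, which must remain a martingale. The resulting expectations are self-fulfilling, so the construction relies on the leader's ability in Definition 2.1 to select a process.

## 4 The Explicit Equations in The Scalar Case

In this section all variables are scalar. We write $\kappa=c+fP$.

**Theorem 4.1.** *Let (A1) and (A2) hold, and suppose that $\int_t^T\varphi^2ds>0$ for all $t<T$. For every optimal affine control there are functions $\ell,\Lambda$ such that*
$$
\begin{aligned}
\dot P&=2(A-N\pi)P+c^2+\bar c^2-\kappa^2,& P(0)&=0,\\
\dot\ell&=(2A-2N\pi-f\kappa)\ell-NP\Lambda,&\ell(0)&=0,\\
-\dot\pi&=2A\pi-N\pi^2+L+f\kappa(g-\pi)-f^2h\ell,&\pi(T)&=M,\\
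-\dot\Lambda&=2(A-N\pi-f\kappa)\Lambda+\bar L+2\alpha f\kappa+2f^2\ell(g-\pi),&\Lambda(T)&=\bar M .
\end{aligned}\tag{4.1}
$$
*The control and the follower's response are*
$$
v^*=-\bar R^{-1}B(\alpha\check x+gy),\qquad\Gamma(v^*)=-R^{-1}B_1\big[g\check x-hy+\pi(x-\check x)\big],
$$
*where $\check x(0)=x_0$, $y(0)=0$ and*
$$
\begin{aligned}
d\check x&=[A\check x-N(g\check x-hy)+Bv^*]\,dt+\kappa\,(dY-f\check x\,dt),\\
dy&=[Ay-N(\alpha\check x+gy)]\,dt+f\ell\,(dY-f\check x\,dt).
\end{aligned}
$$
*Under the hypotheses of Theorem 3.3 or Theorem 3.4(i), this is the unique Stackelberg equilibrium.*

*Proof.* In (3.5) the terminal condition is equivalent to $\Phi(s)(r-\Pi z)(s)=\int_s^T\varphi v\,dt$. By hypothesis it can be met from every initial value. So Lemma 3.2(i) gives $h>0$ on $[0,T)$.

Minimize (3.14) in the variables $(P,\pi,\sqrt h\,\psi)\in H^1\times H^1\times L^2$. The constraints are the first equation of (4.1) and the third with $fh\psi$ in place of $f^2h\ell$. The derivative of the constraint map has closed range of finite codimension.

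The Fritz John rule therefore gives multipliers $\lambda_0\in\{0,1\}$, $\Lambda$ and $2\ell$, not all zero. They satisfy $\lambda_0\psi=f\ell$ and the remaining two equations of (4.1), with $\bar L+2\alpha f\kappa$ and $\bar M$ multiplied by $\lambda_0$.

If $\lambda_0=0$, then $f\ell=0$, hence $\Lambda=0$, hence $\ell=0$. This is excluded, so $\psi=f\ell$. Superposing the Hamiltonian solutions of Lemma 3.2 gives the stated filter. ∎

We now examine conjugate points. Let $\pi^\circ$ solve (3.8) with $q=gc$, and put $\delta=\pi^\circ-g$. By (3.4),
$$
-\dot\delta=(2A-cf-2Ng)\delta-N\delta^2+\alpha(\bar Ng-Nh),\qquad\delta(T)=0 .\tag{4.2}
$$

If $N>0$ a.e., then $\Delta=U_2$ changes sign at each zero in $(0,T)$. This follows from (3.9), because $U_1\ne0$ at such a zero. So under (A3) and $N>0$, Theorem 3.4 leaves out only the boundary case in which $t=0$ is the sole conjugate point.

**Theorem 4.2.** *Let (A1) and (A2) hold, and suppose that $\bar N=\theta N$ for a constant $\theta\ge0$. This includes constant coefficients with $B_1\neq0$. Then there is no conjugate point. Hence, for every fixed $T,c,f$, the equilibrium exists, is unique and is affine when the private noise is sufficiently small.*

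*Proof.* By (3.4), $w=\theta g-h$ satisfies
$$
-\dot w=(2A-\theta N\alpha-2Ng)w+\theta L,\qquad w(T)=\theta M .
$$
Thus $w\ge0$, and the source term $\alpha Nw$ in (4.2) is nonnegative. So (4.2) is a standard control Riccati equation and is solvable on $[0,T]$. Theorem 3.4(i) applies. ∎

## 5 Application to Advertising with an Imperfectly Observed Brand Image

Following the model in [24], let
$$
dx=(\beta_2v_2-\beta_1v_1-\delta_0x)\,dt+c\,dW+\sigma\,d\bar W .
$$
We read $x$ as the deviation of a brand image from plan and use the convex costs (2.2). The retailer sees $x$ and chooses $v_1$. The manufacturer sees a noisy survey $Y$ of the image and chooses $v_2$.

With constant coefficients and $\beta_1\ne0$, the affine rule is the unique equilibrium when the survey is sufficiently weak or sufficiently precise, and also when $\sigma$ is sufficiently small.

Now let the national campaign start late, and let the correlation between survey noise and image change sign. Take
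$$
T=3,\qquad \delta_0=L=\bar L=0,\qquad\beta_1=R=\bar R=M=\bar M=f=1,\qquad\beta_2=\mathbf 1_{[2,3]},
$$
with $c=-\gamma$ on $[0,1)$ and $c=\gamma$ on $[1,3]$.

**Theorem 5.1.** *For all sufficiently large $\gamma$, this game satisfies the hypotheses of Theorem 3.4(ii).*

*Proof.* Assumption (A3) holds with $t_0=2$. Put $b(t)=\min(3-t,1)$. Solving (3.4) for $\mathcal Q^{-1}$ gives
$$
\alpha=\frac1{b+(4-t)^2},\qquad g=(4-t)\alpha,\qquad h=b\alpha .
$$
Thus $0<g\le1$. The source term of (4.2) is bounded and equals $-\alpha^2$ on $[0,2)$.

Suppose that $\delta$ exists on $(0,3]$. Dropping $-\delta^2$ in (4.2) and applying variation of constants on $[1,3]$ gives
$$
\gamma\,\delta(1)\le-\alpha(1)^2+o(1)=-\tfrac1{100}+o(1)\qquad\text{as }\gamma\to\infty .
$$
For large $\gamma$, the function $\omega(s)=-\delta(1-s)$ therefore satisfies
$$
\omega(0)\ge\frac1{200\gamma},\qquad\omega'\ge(\gamma-2)\omega+\omega^2 .
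$$
It blows up by time $(\gamma-2)^{-1}\log(1+200\gamma^2)<1$, a contradiction. So $\Delta$ has a zero in $(0,3)$, where it changes sign. ∎

Fix such a $\gamma$ and a sufficiently small $\sigma>0$, and vary the constant $f$. By Theorem 3.3 the manufacturer's optimal control is affine for small $f$ and for large $f$. At $f=1$ every affine control is strictly suboptimal.

## 6 Concluding remarks

We have determined the best affine control for a less informed leader who observes the controlled state. It is the unique equilibrium in the regimes of Theorems 3.3 and 3.4(i). Theorem 5.1 shows that this conclusion fails for some bounded time-varying coefficients.

Three questions remain open. We have not decided whether affine controls are optimal for every scalar game with constant coefficients. In the nonlinear regime we identify the limit of the value, but we do not prove that the value is attained for $\sigma>0$. Finally, our results do not cover a follower who lacks the leader's signal, or one who deliberately manipulates it.
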